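# Inverse Problems in LQG MFGs: Exact Conditions on Initializations and Generic Identification of the Gain from One Covariance Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which observations of a population's mean and covariance determine the control and the costs of a finite-horizon Linear-Quadratic-Gaussian (LQG) Mean Field Game (MFG) in dimension $n\ge2$. Lambrecht and Laurière gave sufficient conditions, which require at least two covariance trajectories and rank hypotheses on the equilibrium. We prove that one covariance trajectory is generically enough. If the dynamics are controllable, with at least two inputs and nonzero noise, then for generic costs this trajectory determines the closed-loop drift matrix and the noise covariance. This holds for every initial covariance, even when the dynamics are unknown. The proof continues the covariance around the complex poles of the Riccati solution.

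For known, fully actuated dynamics we obtain two further results. We characterize the initializations that identify the control for all parameters. We also show that almost any choice of three covariance snapshots and one scalar measurement determines almost every triple of control, state and terminal weights up to scale, whereas two snapshots and a scalar do not.

## 1 Introduction

Mean field games, introduced in [11, 7], describe the equilibria of many interacting agents through a representative agent and the law of the population; see [4]. In the forward problem the costs are given. An outside observer faces the *inverse problem*: the population is visible, but its costs and controls are not.

Uniqueness theorems are available when the data include value functions [12], and identifiability has been studied for discrete-time games with common noise [10]. In linear-quadratic control and games, costs can be recovered from optimal trajectories [8] or from feedback gains [3, 13]. Yu and Ni [16] also recover unknown dynamics, using state and input trajectories whose initial states span the state space.

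Population data carry less information, because a rotation that preserves a Gaussian law cannot be seen in it. Guan et al. [5] characterize this obstruction for autonomous linear diffusions. Yu and Li [17] identify autonomous nonlinear diffusions from a comeager set of initial densities. Neither result covers a time-dependent drift started from a prescribed Gaussian law. Zhang and Ringh [18] recover the state weight of a discrete-time regulator from second moments at $n+1$ or more times. They assume known dynamics, a known control weight, and equal running and terminal weights.

The closest work is that of Lambrecht and Laurière [9], whose model we adopt. For known, fully actuated dynamics, they identify the control along the observed equilibria under a rank condition imposed at all times. A single trajectory never satisfies that condition. With $n$ independent initial means and a second rank condition, they identify the control for every initialization and compute consistent costs.

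We improve these results in four ways.

1. For controllable dynamics with at least two inputs and nonzero noise, and for generic costs, *one covariance trajectory* determines the closed-loop drift matrix and the noise covariance. The dynamics may be unknown and underactuated. When they are known, the control along the observed equilibrium follows (Theorem 1).
2. In the setting of [9], we give *necessary and sufficient* conditions for identifiability at all parameters. They involve only the initializations (Theorems 2 and 3).
3. In the same setting, for generic costs, nonzero noise and a nonzero initial mean, we find *all costs* that fit the data (Theorem 4).
4. In the same setting, for any noise and almost every cost, a *dimension-independent number of observation times* suffices (Theorem 5).

Section 2 sets up the problem. Section 3 studies the equilibrium in complex time and proves the injectivity lemmas. Section 4 contains the main results, Section 5 gives an exceptional example, and Section 6 concludes. Classical results are recalled in the appendix.

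## 2 Background and problem setting

**Notation.** Throughout, $n\ge2$, $m=n(n+1)/2$, and $T>0$ is fixed. We write $M^\top$ for the transpose, without conjugation, and call a real or complex matrix symmetric if $M=M^\top$. The sets $\mathbb S^n,\mathbb S^n_+,\mathbb S^n_{++}$ consist of the real symmetric, positive semidefinite and positive definite matrices. We put $[M,M']=MM'-M'M$ and $\mathbf 1=(1,\dots,1)^\top$. "Null" and "almost every" refer to Lebesgue measure. Primes mark the objects attached to a second parameter.

### 2.1 Dynamics and equilibrium

**Definition 1.** For $1\le p\le n$, let $\Gamma_1^p$ be the set of **dynamics** $\gamma_1=(A,B,\sigma)$, where $A,\sigma\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times p}$ has rank $p$. Let $\Gamma_2^p=\mathbb S^p_{++}\times(\mathbb S^n_+)^4$ be the set of **costs** $\gamma_2=(R,Q,Q_T,\bar Q,\bar Q_T)$, and let $\Gamma^p=\Gamma_1^p\times\Gamma_2^p$. We omit the superscript in the fully actuated case $p=n$, which is the setting of [9].

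An agent has state $dX_t=(AX_t+B\alpha_t)dt+\sigma dW_t$, with $X_0\sim\mathcal N(\bar x_0,\Sigma_0)$. Given the population mean $\bar x$, the agent minimizes
$$
\mathbb E\Big[\int_0^T\big(X_t^\top QX_t+\alpha_t^\top R\alpha_t+X_t^\top\bar Q\bar x_t\big)dt+X_T^\top Q_TX_T+X_T^\top\bar Q_T\bar x_T\Big].
$$
Put $S=BR^{-1}B^\top$ and $N=\sigma\sigma^\top$.

**Definition 2.** As in [9], the **equilibrium** $\psi_\gamma(\bar x_0,\Sigma_0)=(\bar x,\Sigma)$ is defined by the following system, in which $F=A-SP$ is the closed-loop drift matrix:
$$\dot P+PA+A^\top P-PSP+Q=0,\qquad P_T=Q_T,\tag{1}$$
$$\dot\Sigma=F\Sigma+\Sigma F^\top+N,\tag{2}$$
$$\dot{\bar x}=F\bar x-Sr,\tag{3}$$
$$-\dot r=F^\top r+\tfrac12\bar Q\bar x,\qquad r_T=\tfrac12\bar Q_T\bar x_T.\tag{4}$$

The optimal control is $\alpha_t=-\tilde P_tX_t-\tilde r_t$, with gain $\tilde P=R^{-1}B^\top P$ and offset $\tilde r=R^{-1}B^\top r$. We write $\varphi_\gamma(\bar x_0,\Sigma_0)=(\tilde r,\tilde P)$. Since $B$ is injective, the control is determined by
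$$B\tilde P=A-F,\qquad B\tilde r=F\bar x-\dot{\bar x}.\tag{5}$$
Multiplying $\gamma_2$ by a positive number changes neither $\psi_\gamma$ nor $\varphi_\gamma$.

### 2.2 Objectives

Let $\mathcal I=\{(\bar x_0^i,\Sigma_0^i)\}_{i=1}^k\subset\mathbb R^n\times\mathbb S^n_{++}$, and let $\psi_\gamma(\mathcal I)$ be the corresponding equilibria. The first three questions below come from [9].

- **(Q1)** Does $\psi_\gamma(\mathcal I)$ determine the control on $\mathcal I$?
- **(Q2)** Does it determine the control for every initialization?
- **(Q3)** Which costs reproduce it?
- **(Q4)** How many observation times are needed?

**Definition 3.** The control is **locally identifiable at** $\gamma=(\gamma_1,\gamma_2)$ if every $\gamma'=(\gamma_1,\gamma_2')$ with $\psi_{\gamma'}(\mathcal I)=\psi_\gamma(\mathcal I)$ satisfies $\varphi_{\gamma'}=\varphi_\gamma$ on $\mathcal I$. It is **globally identifiable at** $\gamma$ if every such $\gamma'$ satisfies $\varphi_{\gamma'}=\varphi_\gamma$ everywhere. The costs $\gamma_2,\gamma_2'$ are **consistent** if $\psi_{\gamma'}=\psi_\gamma$.

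The competing cost $\gamma_2'$ is unrestricted. Hence identifiability at each point of a set implies identifiability over that set in the sense of [9], and the two notions agree for the whole of $\Gamma$.

**Definition 4.** A property holds for **generic costs** if it holds in the interior of $\Gamma_2^p$ outside the zero set of a nonzero real-analytic function. It then holds on an open dense set of full measure.

For comparison, define the linear map
$$\kappa_t:\ H\in\mathbb R^{n\times n}\mapsto\big(H\Sigma_t^i+\Sigma_t^iH^\top\big)_{i=1}^k .$$
In [9], local identifiability is proved over the set $\hat\Gamma_1(\mathcal I)$ where $\kappa_t$ is injective for all $t$. This set is empty for $k=1$. When the initial means form a basis, global identifiability is proved over $\hat\Gamma_1(\mathcal I)\cap\hat\Gamma_2$. Here $\hat\Gamma_2$ is the set where the ranges of the matrices $\dot{\tilde P}_t$ span $\mathbb R^n$.

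## 3 Existence, analytic continuation and injectivity

### 3.1 Existence and uniqueness of the equilibrium

Put $\hat Q=Q+\frac12\bar Q$ and $\hat Q_T=Q_T+\frac12\bar Q_T$. Let $\Pi$ solve (1) with these weights, and put $\hat F=A-S\Pi$. Both $P$ and $\Pi$ exist on $[0,T]$ by (A1). Let $\Phi$ and $\hat\Phi$ be the fundamental matrices of $F$ and $\hat F$, equal to $I$ at time $0$. The reduction to a second Riccati equation below is standard; see [2].

**Lemma 1.** *For every $\gamma\in\Gamma^p$ and every initialization, (1)–(4) has a unique solution, and*
$$\bar x_t=\hat\Phi_t\bar x_0,\qquad r=(\Pi-P)\bar x .$$

*Proof.* With $z=P\bar x+r$, equations (3)–(4) become
$$\dot{\bar x}=A\bar x-Sz,\qquad\dot z=-\hat Q\bar x-A^\top z,\qquad z_T=\hat Q_T\bar x_T.$$
Given the first equation, the other two say that $e=z-\Pi\bar x$ satisfies $\dot e=-\hat F^\top e$ and $e_T=0$. This is equivalent to $e=0$. Equation (2) is linear. ∎

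All these solutions are real-analytic in time and in the parameters, up to the boundary of the parameter set. The map $Q_T\mapsto P_0$ is the flow of a differential equation. Consequently
$$\gamma_2\mapsto(R^{-1},Q,P_0,\hat Q,\Pi_0)\tag{6}$$
is an analytic diffeomorphism from the interior of $\Gamma_2^p$ onto an open set. In particular, *a nonzero complex polynomial in the variables (6) is nonzero for generic costs*. To show that a polynomial is nonzero, we may evaluate it at inadmissible or complex points.

### 3.2 Continuation to complex time

By **complex data** we mean a tuple $\omega=(A,N,S,Q,P_0)$ of complex $n\times n$ matrices, the last four being symmetric. We use the classical linearization of the Riccati equation [1]:
$$
\begin{pmatrix}\Phi_t\\ \Psi_t\end{pmatrix}=e^{t\mathcal H}\begin{pmatrix}I\\P_0\end{pmatrix},\qquad
\mathcal H=\begin{pmatrix}A&-S\\-Q&-A^\top\end{pmatrix},\qquad t\in\mathbb C .
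$$
Differentiation shows that $\Phi^\top\Psi=\Psi^\top\Phi$, that $P=\Psi\Phi^{-1}$ solves the differential equation in (1), and that $F=A-SP=\dot\Phi\Phi^{-1}$. Thus $F$ is meromorphic on $\mathbb C$, and for admissible parameters the notation agrees with Section 3.1. Given $\Sigma_0$, equation (2) defines $\Sigma$ near $0$. The Taylor coefficients of $\Phi$, $F$ and $\Sigma$ at $0$ are polynomials in $(\omega,\Sigma_0)$. The same construction with $(\hat Q,\Pi_0)$ gives $\hat\Phi$.

**Remark 1.** For $h>0$, replacing $(A,N,S,Q,P_0,\hat Q,\Pi_0)$ by $(hA,hN,S,h^2Q,hP_0,h^2\hat Q,h\Pi_0)$ replaces $t$ by $ht$ in $\Phi$, $\hat\Phi$ and $\Sigma$. Suppose that an open condition on the data is invariant under this change and holds at some point with $A=N=0$. Taking $h$ small shows that it can be met for any prescribed $(A,N)$.

At a simple zero $\tau$ of $\det\Phi$, the kernel of $\Phi_\tau$ is a line.

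**Definition 5.** The data $\omega$ are **informative** if $\det\Phi$ has distinct simple zeros $\tau_0,\dots,\tau_n$ such that, with $0\ne c_j\in\ker\Phi_{\tau_j}$ and $w_j=\Psi_{\tau_j}c_j$:

- **(I1)** any $n$ of the vectors $c_0,\dots,c_n$ are linearly independent;
- **(I2)** for each $j$, the vectors $Nw_j$ and $Sw_j$ are linearly independent.

Locally, simple zeros and their kernels depend holomorphically on $\omega$. Being informative is therefore an open condition.

**Lemma 2.** *Let $\omega$ be informative and let $\omega'$ be arbitrary complex data. If one function $\Sigma$ solves (2) near $0$ for both, then $F'=F$ and $N'=N$.*

*Proof.* Put $C=\Phi^{-1}\Sigma\Phi^{-\top}$ and $D=\Phi^{-1}(F-F')\Phi$. Near $0$,
$$\dot C=\Phi^{-1}N\Phi^{-\top},\qquad DC+CD^\top=\Phi^{-1}(N'-N)\Phi^{-\top}.\tag{7}$$
The function $D$ and both right-hand sides are meromorphic on $\mathbb C$. By the first identity, $C$ continues along every path that avoids the zeros of $\det\Phi\det\Phi'$. The second identity persists along such a path.

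Fix $j$ and drop it from the notation. Follow a path from $0$ to a small circle around $\tau$, go once around the circle, and return along the same path. This replaces $C$ by $C+2\pi\mathrm i\rho$, where $\rho$ is the residue of $\Phi^{-1}N\Phi^{-\top}$ at $\tau$. Subtracting the two versions of the second identity gives
$$D_t\rho+\rho D_t^\top=0\quad\text{for $t$ near }0.\tag{8}$$

We now compute $\rho$. We have $w\ne0$ by (I2), and $\Phi_\tau^\top w=\Psi_\tau^\top\Phi_\tau c=0$. The pole of $\Phi^{-1}$ is simple, and its residue is annihilated by $\Phi_\tau$ on both sides. Hence
$$\Phi_t^{-1}=\frac{\beta\,cw^\top}{t-\tau}+E+O(t-\tau),\qquad\beta\ne0,$$
and so $\rho=\beta(cy^\top+yc^\top)$ with $y=ENw$.

Since $\dot\Phi_\tau c=-Sw$, the constant term of $\Phi\Phi^{-1}=I$ reads $\Phi_\tau E=I+\beta Sww^\top$. Therefore
$$\Phi_\tau y=Nw+\beta(w^\top Nw)Sw,$$
which is nonzero by (I2). In particular $y\notin\mathbb Cc$ and $\rho\ne0$.

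Let $\xi^\top c=0$. Multiplying (8) by $\xi^\top$ on the left and $\xi$ on the right gives $(\xi^\top D_tc)(\xi^\top y)=0$. The second factor is nonzero for a dense set of such $\xi$. Hence $D_tc\in\mathbb Cc$.

Thus $c_0,\dots,c_n$ are all eigenvectors of $D_t$. By (I1), all coordinates of $c_0$ in the basis $c_1,\dots,c_n$ are nonzero, so $D_t$ is scalar. Now (8) forces $D_t=0$, and (7) gives $N'=N$. ∎

**Lemma 3.** *Let $(A,B,\sigma)\in\Gamma_1^p$, with $(A,B)$ controllable, $p\ge2$ and $\sigma\neq0$. There are complex symmetric matrices $Y,Q,P_0$ such that $(A,N,BYB^\top,Q,P_0)$ is informative.*

*Proof.* Write $S=BYB^\top$. The claim is invariant under real linear changes of the state coordinates.

*Step 1: a stationary solution.* We find real symmetric $Y\succ0$ and $P_*$ such that the eigenvalues of $L=A-SP_*$ are negative and linearly independent over $\mathbb Q$.

Choose coordinates in which $B=\binom0{I_p}$, and write $A=(A_{ij})_{i,j=1,2}$. The first block is absent if $p=n$. The pair $(A_{11},A_{12})$ is controllable by the Hautus test. A change $x_2\mapsto x_2-Ex_1$ preserves $B$ and replaces $A_{11}$ by $A_{11}+A_{12}E$. By (A3), we may thus assume that $A_{11}$ has negative, $\mathbb Q$-independent eigenvalues.

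Take a diagonal matrix $D\succ0$ whose entries are far apart and, together with these eigenvalues, are $\mathbb Q$-independent. The Gershgorin discs of $A_{22}+D$ are disjoint, so $A_{22}+D=U\Lambda U^{-1}$ with $U$ real and $\Lambda$ real diagonal. Put $Y=UU^\top$. Then $Y^{-1}(A_{22}+D)$ is symmetric, so there is a symmetric $P_*$ whose last block row is $Y^{-1}(A_{21},\,A_{22}+D)$. This gives
$$L=\begin{pmatrix}A_{11}&A_{12}\\0&-D\end{pmatrix},$$
as required.

*Step 2: condition (I1).* Change coordinates so that $L=-\operatorname{diag}(\mu_i)$, with $\mu_1>\dots>\mu_n>0$. Since $(L,B)$ is controllable, no row of $B$ vanishes. Hence $S_{ii}>0$ for all $i$. For $\zeta\ne0$, take
$$Q=P_*SP_*-P_*A-A^\top P_*,\qquad P_0=P_*+\zeta^{-1}\mathbf 1\mathbf 1^\top .$$
The matrix $\Delta=\Psi-P_*\Phi$ satisfies $\dot\Delta=-L^\top\Delta$, and $\dot\Phi=L\Phi-S\Delta$. Solving these equations gives
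$$\Phi_t=e^{tL}\big(I-\zeta^{-1}b(t)\mathbf 1^\top\big),\qquad b_i(t)=\sum_jS_{ij}\frac{e^{(\mu_i+\mu_j)t}-1}{\mu_i+\mu_j}.$$
So the zeros of $\det\Phi$ are those of $1-\zeta^{-1}\mathbf 1^\top b$, with the same multiplicities. At a zero $\tau$, the kernel is spanned by $b(\tau)$.

Let $j(i)\le i$ be the least $j$ with $S_{ij}\ne0$. Put $\nu_i=\mu_i+\mu_{j(i)}$ and $a_i=S_{ij(i)}/\nu_i\ne0$. The $\nu_i$ are obtained from the $\mu_i$ by an invertible triangular integer matrix, so they are $\mathbb Q$-independent. Also $\nu_1>\nu_i$ for $i>1$. As $s\to+\infty$,
$$e^{-\nu_is}b_i(s+z)\to a_ie^{\nu_iz}\quad\text{locally uniformly in }z\in\mathbb C.$$
Choose $\zeta=a_1e^{\nu_1s}$. Then $1-\zeta^{-1}\mathbf 1^\top b(s+z)\to1-e^{\nu_1z}$. By Hurwitz's theorem, for each fixed $l\in\mathbb Z$ and all large $s$ there is a simple zero $\tau^{(l)}=s+2\pi\mathrm il/\nu_1+o(1)$. Moreover,
$$\operatorname{diag}(a_ie^{\nu_is})^{-1}\,b(\tau^{(l)})\to v_l:=\big(e^{2\pi\mathrm il\nu_i/\nu_1}\big)_{i=1}^n .$$

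By (A4), the $v_l$ are dense in the torus $\{z:z_1=1,\ |z_2|=\dots=|z_n|=1\}$. No nonzero homogeneous polynomial vanishes on this torus, so no finite union of hyperplanes contains all the $v_l$. We can therefore choose $n+1$ of them, one at a time, so that any $n$ are independent. For large $s$, the corresponding zeros satisfy (I1).

*Step 3: condition (I2).* Take a small complex ball of triples $(Y,Q,P_0)$ around the point just found. On this ball (I1) holds, each $\tau_j$ is the only zero in a fixed disc, and $\tau_j,c_j,w_j$ can be chosen holomorphic. It suffices to show, for each $j$, that $Nw_j\wedge Sw_j$ does not vanish identically on the ball.

Since $p\ge2$ and $N\ne0$, the ball contains a point where the matrices $N$ and $S$ are linearly independent. Fix such a point. The polynomial map $w\mapsto Nw\wedge Sw$ is then nonzero. Otherwise $w^\top Nw/w^\top Sw$ would have zero gradient, which would make $N$ a multiple of $S$.

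Choose $w$ close to $w_j$ with $Nw\wedge Sw\ne0$, and put $\binom cz=e^{-\tau_j\mathcal H}\binom0w$. This vector is close to $\binom{c_j}{P_0c_j}$. The map $M\mapsto Mc_j$ from symmetric matrices to $\mathbb C^n$ is onto, so some symmetric $P_0^\star$ close to $P_0$ satisfies $P_0^\star c=z$. Replacing $P_0$ by $P_0^\star$ leaves $\mathcal H$ unchanged and gives $\Phi_{\tau_j}c=0$ and $\Psi_{\tau_j}c=w$. At the new point, $Nw_j\wedge Sw_j\ne0$. ∎

### 3.3 Injectivity with known dynamics

The first lemma shows that the difficulty comes from not knowing $R$. A similar positivity argument appears in discrete time in [18].

**Lemma 4.** *If two parameters have the same $A,N,S$ and the same covariance trajectory from some $\Sigma_0\succ0$, then $F'=F$.*

*Proof.* With $D=P-P'$, equation (2) gives $SD\Sigma+\Sigma DS=0$. Multiplying by $D$ and taking the trace yields $S^{1/2}D\Sigma^{1/2}=0$. Since $\Sigma_t\succeq\Phi_t\Sigma_0\Phi_t^\top\succ0$, we get $SD=0$. ∎

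The second lemma is a version of the generic uniqueness familiar in inverse linear-quadratic control [8].

**Lemma 5.** *Fix $\gamma_1\in\Gamma_1$. For generic $\gamma_2$ and every $\gamma_2'\in\Gamma_2$:*

1. *if $F'=F$, then $(R',Q',Q_T')$ is a positive multiple of $(R,Q,Q_T)$;*
2. *if $\hat F'=\hat F$, then $(R',\hat Q',\hat Q_T')$ is a positive multiple of $(R,\hat Q,\hat Q_T)$.*

*Proof.* Let $K=SP=S'P'$. Since $KS'$ is symmetric, $KS'=S'K^\top=S'S^{-1}KS$. So $S'S^{-1}$ commutes with every $K_t$, and hence with $K_0$ and $\dot K_0$.

The map $M\mapsto([M,K_0],[M,\dot K_0])$ depends polynomially on $(S,Q,P_0)$. It has rank $n^2-1$ when $S=I$, $P_0=\operatorname{diag}(1,\dots,n)$, and $Q$ is chosen so that $\dot P_0=\mathbf 1\mathbf 1^\top$. Its kernel therefore consists of scalars for generic costs. Then $S'=S/\lambda$ and $P'=\lambda P$ for some $\lambda>0$, and (1) gives the first claim. The second is proved in the same way with $\Pi$. ∎

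The third lemma replaces Lemma 2 when there is no noise. We use it only in Section 4.4.

**Lemma 6.** *Fix $\gamma_1\in\Gamma_1$ with $\sigma=0$, and let $\Sigma_0=I$. There is a null set of triples $(R,Q,Q_T)$, invariant under positive scaling, such that two triples outside it with the same covariance trajectory have the same $F$.*

*Proof.* When $\mathcal H$ has simple spectrum, label its eigenvalues $\lambda_a$, $a=\pm1,\dots,\pm n$, with $\lambda_{-a}=-\lambda_a$. Its spectral decomposition gives $\Phi_t=\sum_ae^{\lambda_at}u_av_a^\top$. Besides simple spectrum, we require that:

- $v_a^\top v_a\ne0$ for all $a$;
- the matrices $u_au_{-a}^\top+u_{-a}u_a^\top$, $1\le a\le n$, are linearly independent;
- $\lambda_1,\dots,\lambda_n$ are $\mathbb Q$-independent.

These conditions are invariant under scaling of the costs. Replace the last one by the absence, under every labelling, of one fixed nontrivial integer relation. The resulting conditions are open, and they define a constructible set of complex triples $(S,Q,P_0)$. They hold for $A=0$, $S=I$, $P_0=0$ and $Q=\operatorname{diag}(\lambda_a^2)$ with $\mathbb Q$-independent $\lambda_a$, because then $\Phi_t=\operatorname{diag}(\cosh\lambda_at)$. By Remark 1 and (A2), they hold generically for every $A$. There are countably many integer relations, so our requirements fail only on a null set.

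Under these requirements,
$$\Sigma_t=\Phi_t\Phi_t^\top=\sum_{a,b}(v_a^\top v_b)\,e^{(\lambda_a+\lambda_b)t}\,u_au_b^\top .$$
Every $2\lambda_a$ occurs as an exponent. These are exactly the exponents that are not the midpoint of two distinct exponents. The coefficient of $e^{2\lambda_at}$ determines the line $\mathbb Cu_a$. Two such triples with the same $\Sigma$ therefore have the same $\lambda_a$ and, after normalization, the same $u_a$.

For $b\ne-a$, the exponent $\lambda_a+\lambda_b$ comes only from the pair $\{a,b\}$, so its coefficient determines $v_a^\top v_b$. The constant term determines the numbers $v_a^\top v_{-a}$, by the independence requirement. Hence
$$\Phi_t=\Phi_t\Phi_0^\top=\sum_{a,b}(v_a^\top v_b)e^{\lambda_at}u_au_b^\top$$
is determined, and so is $F$. ∎

## 4 Main results

We first explain the mechanism, and then treat (Q1), (Q2)–(Q3) and (Q4) in turn.

### 4.1 High-level description

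By (5), question (Q1) asks for $F$. At a fixed time, (2) supplies only $m$ equations for its $n^2$ entries, and [9] obtains the missing equations from a second population. We obtain them from the first one. Continuing $\Sigma$ around a complex pole of $F$ produces another solution of (2), with initial value $\Sigma_0+2\pi\mathrm i\rho$. Any game that reproduces $\Sigma$ must reproduce this solution too.

By Lemma 1, question (Q2) asks in addition for $\hat F$. This can be read from mean trajectories that span $\mathbb R^n$, without recovering any cost.

For (Q4), a rank computation shows that a few snapshots leave only countably many candidate costs. One more measurement then separates them.

### 4.2 Local identifiability of controls

**Theorem 1.** *Let $\gamma_1\in\Gamma_1^p$, with $(A,B)$ controllable, $p\ge2$ and $\sigma\ne0$. For generic costs $\gamma_2$, the following holds for every $\Sigma_0\in\mathbb S_+^n$, every $p'$ and every $\gamma'\in\Gamma^{p'}$. If $\gamma'$ and $\gamma=(\gamma_1,\gamma_2)$ generate the same covariance trajectory from $\Sigma_0$, then*
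$$F'=F\ \text{ on }[0,T],\qquad\sigma'\sigma'^\top=\sigma\sigma^\top .$$
*In particular, the control is locally identifiable at $\gamma$ from every $\mathcal I$, including when $k=1$.*

*Proof.* Let $\theta=(Y,Q,P_0)$ range over complex symmetric triples, and associate with it the data $(A,N,BYB^\top,Q,P_0)$. Consider the affine space of tuples $(\theta,\omega',\Sigma_0)$, where $\omega'$ is any complex data and $\Sigma_0$ is complex symmetric.

Let $\mathcal V$ be the set where $\Sigma=\Sigma'$ near $0$, and let $\mathcal V_0$ be the set where $(F,N)=(F',N')$. Both are algebraic sets, since the Taylor coefficients are polynomials. By (A2), the projection $\mathcal B$ of $\mathcal V\setminus\mathcal V_0$ to the variable $\theta$ is constructible.

By Lemma 3, the informative $\theta$ form a nonempty open set. By Lemma 2, this set does not meet $\mathcal B$. By (A2) again, $\mathcal B$ lies in the zero set of a nonzero polynomial. So $(R^{-1},Q,P_0)\notin\mathcal B$ for generic costs, which is the first claim. The last claim follows from (5). ∎

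**Remark 2.** In the setting of [9], the only hypothesis on the dynamics is $\sigma\ne0$. By analyticity, it is enough to observe $\Sigma$ on any time interval of positive length. If $p=1$, scaling makes $R$ known, so Lemma 4 gives local identifiability at every parameter.

We next determine when there are no exceptional parameters at all. Note that $\kappa_0$ depends only on $\mathcal I$.

**Theorem 2.** *The control is locally identifiable from $\mathcal I$ at every $\gamma\in\Gamma$ if and only if $\kappa_0$ is injective. In that case it is also locally identifiable at every $\gamma\in\Gamma^p$, for every $p$.*

*Proof.* Suppose that $\kappa_0$ is injective. Then so is $\kappa_t$ for small $t$. Equal observations give $\kappa_t(F_t-F_t')=0$. Hence $F=F'$ near $0$, and on $[0,T]$ by analyticity. Now apply (5).

Conversely, let $\kappa_0H=0$ with $H\ne0$. Put $K=\operatorname{diag}(1,\dots,n)$ and take
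$$A=K-nI,\qquad B=I,\qquad\sigma=(\Sigma_0^1)^{1/2}.$$
For small $\epsilon$, we can write $K+\epsilon H=U_\epsilon\Lambda_\epsilon U_\epsilon^{-1}$, with $\Lambda_\epsilon$ real diagonal, $U_\epsilon$ real and continuous in $\epsilon$, and $U_0=I$. Define the symmetric matrices
$$S=U_\epsilon U_\epsilon^\top,\qquad P=S^{-1}(K+\epsilon H),\qquad\Pi=(n+1)S^{-1}.$$
With $f(M)=MSM-MA-A^\top M$, let
$$\gamma_2^\epsilon=\big(S^{-1},\ f(P),\ P,\ 2f(\Pi)-2f(P),\ 2\Pi-2P\big).$$
At $\epsilon=0$ we have $P=K\succ0$, $f(P)=K(2nI-K)\succ0$, $\Pi-P\succ0$, and
$$f(\Pi)-f(P)=(\Pi-P)^2+2n(\Pi-P)\succ0.$$
So $\gamma_2^\epsilon\in\Gamma_2$ for small $\epsilon$. Its two Riccati solutions are the constants $P$ and $\Pi$. Hence
$$F=-nI-\epsilon H,\qquad\hat F=A-(n+1)I.$$
The means do not depend on $\epsilon$. Neither do the covariances, because $\kappa_0H=0$ implies that
$$\Sigma_t^i=e^{-2nt}\Sigma_0^i+\frac{1-e^{-2nt}}{2n}\Sigma_0^1$$
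solves (2). The gain $K+\epsilon H$ does depend on $\epsilon$. ∎

**Remark 3.** For $k=2$, simultaneous diagonalization shows that $\kappa_0$ is injective exactly when $(\Sigma_0^1)^{-1}\Sigma_0^2$ has $n$ distinct eigenvalues. If $\kappa_0$ is injective, then by analyticity so is $\kappa_t$, except at finitely many times. The least-squares formula of [9], extended by continuity, then computes $F$.

### 4.3 Global identifiability and consistent cost parameters

**Theorem 3.** *Let $\gamma\in\Gamma^p$ with $(A,B)$ controllable. The control is globally identifiable at $\gamma$ if and only if it is locally identifiable at $\gamma$ and the means $\bar x_0^i$ span $\mathbb R^n$. Consequently:*

1. *it is globally identifiable at every $\gamma\in\Gamma$ if and only if the means span $\mathbb R^n$ and $\kappa_0$ is injective;*
2. *for the dynamics and generic costs of Theorem 1, it is globally identifiable if and only if the means span $\mathbb R^n$, whatever the initial covariances.*

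*Proof.* If the means span $\mathbb R^n$, the observations determine $\hat\Phi$, and hence $\hat F$. Local identifiability determines $F$. For any initialization, (5) gives $B\tilde P=A-F$ and $B\tilde r=(F-\hat F)\hat\Phi\bar x_0$. This proves sufficiency.

Global identifiability implies local identifiability. Suppose now that the means do not span $\mathbb R^n$. Choose $v\ne0$ orthogonal to all $\bar x_T^i=\hat\Phi_T\bar x_0^i$, and obtain $\gamma'$ by replacing $\bar Q_T$ with $\bar Q_T+vv^\top$. The observed solutions still satisfy (1)–(4), so $\psi_{\gamma'}(\mathcal I)=\psi_\gamma(\mathcal I)$.

Assume that the two controls agree at $\bar x_0=\hat\Phi_T^{-1}v$. Then $\bar x'=\bar x$, and $e=r'-r$ satisfies $B^\top e=0$. By (4),
$$-\dot e=A^\top e,\qquad e_T=\tfrac12|v|^2v\ne0.$$
This contradicts controllability. The two consequences follow from Theorems 2 and 1. ∎

**Remark 4.** In case 2 with spanning means, the observations determine $F$, $\hat F$ and $N$ without any knowledge of the dynamics. They therefore determine the whole mapping $\psi_\gamma$.

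We turn to (Q3). A single population generically determines every weight except $\bar Q_T$, up to a common factor.

**Theorem 4.** *Fix $\gamma_1\in\Gamma_1$ with $\sigma\ne0$, and fix $\mathcal I$ with $k\ge1$ and $\bar x_0^1\ne0$. For generic $\gamma_2$, a cost $\gamma_2'\in\Gamma_2$ reproduces $\psi_\gamma(\mathcal I)$ if and only if*
$$\gamma_2'=\lambda\,(R,Q,Q_T,\bar Q,\bar Q_T+M)$$
*for some $\lambda>0$ and some $M\in\mathbb S^n$ with $M\bar x_T^i=0$ for all $i$. In particular, if the means span $\mathbb R^n$, all five weights are determined up to a common factor.*

*Proof.* Such costs reproduce the observations, by (1)–(4) and scale invariance.

Conversely, by Theorem 1 and Lemma 5 we may rescale so that $(R',Q',Q_T')=(R,Q,Q_T)$. Since $S$ is invertible, (3) gives $r'^i=r^i$. Then (4) gives
$$(\bar Q'-\bar Q)\bar x_t^1=0\ \text{ for all }t,\qquad(\bar Q_T'-\bar Q_T)\bar x_T^i=0\ \text{ for all }i.$$

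It remains to show that the curve $\bar x^1$ generically spans $\mathbb R^n$. The determinant of its derivatives of orders $0,2,\dots,2n-2$ at time $0$ is a polynomial in the variables (6). For $A=0$ and $S=I$, these derivatives are $\hat Q^j\bar x_0^1$, $0\le j<n$. They are independent if $\hat Q$ has simple spectrum and no eigenvector orthogonal to $\bar x_0^1$. By Remark 1, the polynomial is nonzero for every $A$. ∎

For an arbitrary parameter, consistent costs can still be computed from $F$ and $\hat F$. The following variant of the semidefinite program of [9] does not need the hypothesis $\gamma\in\hat\Gamma_2$.

**Proposition 1.** *Let $\gamma\in\Gamma$, $K=A-F$ and $\hat K=A-\hat F$. For $Z\in\mathbb S^n$ and $M\in\{K,\hat K\}$, put*
$$\mathcal Q(Z,M)=M^\top ZM-Z\dot M-ZMA-A^\top ZM .$$
*Let $\mathcal L$ be the linear space of those $Z$ for which, for both choices of $M$, the matrix $ZM_t$ is symmetric for all $t$ and $\mathcal Q(Z,M)$ is constant in time. The constraints*
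$$Z\in\mathcal L,\quad Z\succeq I,\quad0\preceq\mathcal Q(Z,K)\preceq\mathcal Q(Z,\hat K),\quad0\preceq ZK_T\preceq Z\hat K_T$$
*are feasible. For each solution $Z$, the cost*
$$\big(B^\top ZB,\ \mathcal Q(Z,K),\ ZK_T,\ 2\mathcal Q(Z,\hat K)-2\mathcal Q(Z,K),\ 2Z(\hat K_T-K_T)\big)$$
*belongs to $\Gamma_2$ and is consistent with $\gamma_2$.*

*Proof.* A large multiple of $S^{-1}$ is feasible. For a feasible $Z$, the displayed cost is admissible and has $S'=Z^{-1}$. Its Riccati solutions are $ZK$ and $Z\hat K$. Hence $F'=F$ and $\hat F'=\hat F$. ∎

### 4.4 Finitely many observation times

In this subsection $p=n$. The dynamics and the initializations are known, and time $0$ is not counted as an observation.

We choose coordinates in which the observed initial covariance is $I$. We parametrize $R$ by $S$ and fix the scale by $\operatorname{tr}S=n$. The normalized triples $(S,Q,Q_T)$ form a convex set of dimension $3m-1$, and the normalized costs form one of dimension $5m-1$. A scale-invariant set of costs is null exactly when its normalized part is null.

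**Lemma 7.** *For every $(A,N)$, each of the following maps has an injective differential at some interior normalized parameter:*

1. $(S,Q,Q_T)\mapsto(\dot\Sigma_0,\ddot\Sigma_0,\Sigma_0^{(3)})$;
2. $(S,Q,Q_T,\bar Q,\bar Q_T)\mapsto(\dot\Sigma_0,\ddot\Sigma_0,\dot{\hat\Phi}_0,\ddot{\hat\Phi}_0)$.

*Proof.* Both maps are polynomial in the variables (6). So it suffices to find one point with $\operatorname{tr}S=n$, admissible or not, where the differential is injective. By Remark 1 we may take $A=N=0$. Then $\Sigma=\Phi\Phi^\top$, $\ddot\Phi=V\Phi$ and $\dot\Phi_0=G$, where $V=SQ$ and $G=-SP_0$. Thus
$$\dot\Sigma_0=G+G^\top,\qquad\ddot\Sigma_0=V+V^\top+2GG^\top,$$
$$\Sigma_0^{(3)}=VG+G^\top V^\top+3VG^\top+3GV^\top .$$

*Part 1.* Take $S=I$, $G=\operatorname{diag}(1,\dots,n)$ and $V=\epsilon\mathbf 1\mathbf 1^\top$, with $\epsilon\neq0$. Consider a variation in the kernel of the differential, with $\delta S=s$ symmetric and traceless. The skew parts of $\delta G$ and $\delta V$ are $\frac12[s,G]$ and $\frac12[s,V]$. The equations $\delta\dot\Sigma_0=\delta\ddot\Sigma_0=0$ determine their symmetric parts, and give
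$$\delta G=\tfrac12[s,G],\qquad\delta V=[G,\delta G]+\tfrac12[s,V].\tag{9}$$
The third equation is $4(\delta V\,G+G\,\delta V^\top)+2[\delta G,V]=0$. By (9), it becomes
$$2[G^2,[s,G]]+2[[s,V],G]+[[s,G],V]=0.\tag{10}$$

Suppose that (10) has traceless symmetric solutions of norm one along a sequence $\epsilon\to0$. Let $u$ be the off-diagonal part of $s$. The off-diagonal entries of (10) give
$$(i^2-j^2)s_{ij}=-\epsilon(s_{ii}-s_{jj})+O(\epsilon\|u\|),\qquad i\ne j.$$
So $u=O(\epsilon)$, and the error term is $O(\epsilon^2)$. The first two terms of (10) have zero diagonal, so its diagonal entries give $\sum_j(j-i)s_{ij}=0$. Substituting, we find
$$\sum_{j\ne i}\frac{s_{ii}-s_{jj}}{i+j}=O(\epsilon)\qquad\text{for every }i.$$
A limit point of $s$ is therefore diagonal and makes all these sums vanish. Taking $i$ with $s_{ii}$ maximal shows that it is scalar. This is impossible for a traceless matrix of norm one.

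For small $\epsilon$ we thus have $s=0$, and (9) gives $\delta P_0=\delta Q=0$.

*Part 2.* Here $\dot{\hat\Phi}_0=-S\Pi_0$ and $\ddot{\hat\Phi}_0=S\hat Q$. Take $S=I$, $\Pi_0=\operatorname{diag}(1,\dots,n)$ and $\hat Q=\mathbf 1\mathbf 1^\top$. For a variation in the kernel, the skew parts give $[s,\Pi_0]=[s,\hat Q]=0$. So $s$ is scalar, hence zero, and $\delta\Pi_0=\delta\hat Q=0$. Then $\delta\dot\Sigma_0=0$ gives $\delta P_0=0$, and $\delta\ddot\Sigma_0=0$ gives $\delta Q=0$. ∎

The next lemma passes from derivatives to snapshots. Its use of generic measurements follows the approach of Sontag [14], whose theorem allows $2d+1$ experiments for $d$ parameters. Here that would be of order $n^2$ times. Lemma 7 is what makes the number of times independent of $n$.

**Lemma 8.** *Let $\mathcal C\subset\mathbb R^d$ be convex and $\sigma$-compact, with nonempty interior. Let $y(t,\eta)$ be vector-valued and real-analytic near $[0,T]\times\mathcal C$, with $y(0,\cdot)$ constant. Assume that:*

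- *(a) $\eta\mapsto(\partial_t^jy(0,\eta))_{j=1}^q$ has an injective differential at an interior point;*
- *(b) $\eta\mapsto y(\cdot,\eta)$ is injective on $\mathcal C\setminus E_0$, for some null set $E_0$.*

*For times $t_1,\dots,t_{q+1}\in(0,T)$ and a linear form $\ell$, put*
$$\mathcal O(\eta)=\big(y(t_1,\eta),\dots,y(t_q,\eta),\ell(y(t_{q+1},\eta))\big).$$
*For almost every $(t_1,\dots,t_{q+1},\ell)$ and almost every $\eta$, the differential of $\mathcal O$ at $\eta$ is injective, and $\mathcal O(\eta')\ne\mathcal O(\eta)$ for all $\eta'\in\mathcal C\setminus\{\eta\}$.*

*Proof.* As distinct $t_1,\dots,t_q$ tend to $0$, the divided differences of $y$ at $0,t_1,\dots,t_j$ converge to $\partial_t^jy(0,\cdot)/j!$, together with their differentials in $\eta$. By (a), the map $\eta\mapsto(y(t_j,\eta))_{j\le q}$ therefore has a nonzero $d\times d$ Jacobian minor for some times and some interior $\eta$. This minor is analytic in all variables. So for almost every $(t_1,\dots,t_q)$ it is nonzero for almost every $\eta$. Fix such times, and let $g:\mathcal C\to\mathbb R^d$ consist of the $d$ coordinates used in the minor.

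Let $E$ be the union of $E_0$, the boundary points belonging to $\mathcal C$, and the critical set of $g$. This set is null. Since $g$ is locally Lipschitz, $g(E)$ is null. Since $g$ is a local diffeomorphism at each point outside $E$, the set $g^{-1}(g(E))$ is null too.

Take $\eta$ outside this last set. Its fibre under $g$ avoids $E$, so it is discrete and hence countable. By (b), for every other point $\eta'$ of the fibre, the analytic function
$$(t,\ell)\mapsto\ell\big(y(t,\eta)-y(t,\eta')\big)$$
is not identically zero. Almost every $(t_{q+1},\ell)$ avoids these countably many zero sets, and so separates $\eta$ from all of $\mathcal C\setminus\{\eta\}$.

The set of $(t_1,\dots,t_{q+1},\ell,\eta)$ where separation fails is the projection of a $\sigma$-compact set, so it is measurable. Fubini's theorem gives the stated order of quantifiers. ∎

**Theorem 5.** *Fix any $\gamma_1\in\Gamma_1$.*

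1. *Fix $\Sigma_0\succ0$. For almost all times $t_1,\dots,t_4$, almost every linear form $\ell$ and almost every cost, the data*
$$\Sigma_{t_1},\quad\Sigma_{t_2},\quad\Sigma_{t_3},\quad\ell(\Sigma_{t_4})$$
*determine $(R,Q,Q_T)$ up to a common factor, among all admissible costs.*
2. *Fix $\mathcal I$ whose means span $\mathbb R^n$, and put $y_t=(\Sigma_t^1,\bar x_t^1,\dots,\bar x_t^k)$. For almost all times $t_1,t_2,t_3$, almost every linear form $\ell$ and almost every cost, the data*
$$y_{t_1},\quad y_{t_2},\quad\ell(y_{t_3})$$
*determine $\gamma_2$ up to a factor, among all admissible costs. They therefore determine the control for every initialization.*

*In both parts, if one full snapshot is removed, the remaining data fail to determine these weights up to a factor, for all times, all $\ell$ and almost every cost.*

*Proof.* We apply Lemma 8 to the normalized parameters, with $q=3$ in part 1 and $q=2$ in part 2. Hypothesis (a) is Lemma 7. In part 2 we use that the means are an injective linear function of $\hat\Phi_t$.

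In part 1, hypothesis (b) follows from Lemma 5, combined with Theorem 1 if $\sigma\ne0$ and with Lemma 6 if $\sigma=0$.

In part 2, equal trajectories give $\hat F'=\hat F$. For generic normalized costs, Lemma 5 yields $(S',\hat Q',\hat Q_T')=(S,\hat Q,\hat Q_T)$. Lemma 4 then yields $P'=P$, so the two costs coincide. This proves (b).

For the last claim, consider an analytic map from a connected open set to a space of smaller dimension. Its rank is locally constant near almost every point, so its fibre through almost every point has positive dimension. In part 1, the remaining data have dimension $2m+1<3m-1$. In part 2, freeze $(R,Q,Q_T)$. The remaining data depend on $(\bar Q,\bar Q_T)$ only through one matrix $\hat\Phi_t$ and one scalar, and $n^2+1<2m$. ∎

**Remark 5.** This recovery is stable and uses no time derivatives of the data. Let $\eta$ be a normalized parameter for which the conclusion of Lemma 8 holds, and let $\mathcal K\subset\mathcal C$ be a compact set containing it. There is a constant $c$ such that
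$$|\eta'-\eta|\le c\,|\mathcal O(\eta')-\mathcal O(\eta)|\qquad\text{for all }\eta'\in\mathcal K.$$
This follows near $\eta$ from the injective differential, and elsewhere from compactness. If the data have error at most $\delta$, any least-squares minimizer over $\mathcal K$ is within $2c\delta$ of $\eta$.

The following table summarizes the results in the setting of [9].

| Observed | Assumption | Costs covered | Result |
|---|---|---|---|
| $\psi_\gamma(\mathcal I)$ | $\kappa_0$ injective | all | (Q1) |
| $\psi_\gamma(\mathcal I)$ | $\kappa_0$ injective, means span | all | (Q2) and consistent costs |
| one equilibrium | $\sigma\ne0$ | generic | (Q1) |
| $\psi_\gamma(\mathcal I)$ | $\sigma\ne0$, means span | generic | (Q2) and $\gamma_2$ up to scale |
| 3 covariances, 1 scalar | a.e. times and $\ell$ | almost all | $(R,Q,Q_T)$ up to scale |
| 2 snapshots, 1 scalar | means span, a.e. times and $\ell$ | almost all | (Q2) and $\gamma_2$ up to scale |

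## 5 An exceptional example

Genericity in Theorem 1 cannot be replaced by the condition $\gamma\in\hat\Gamma_2$, even with nondegenerate noise. Let $n=2$, $B=\sigma=\Sigma_0=I$ and $A=\begin{pmatrix}0&3\\1&0\end{pmatrix}$. Consider the weights
$$R=\begin{pmatrix}1/3&0\\0&1\end{pmatrix},\quad Q=\begin{pmatrix}2&0\\0&6\end{pmatrix},\quad Q_T=\begin{pmatrix}4/3&1\\1&4\end{pmatrix}$$
and
$$R'=I,\quad Q'=\begin{pmatrix}9&0\\0&1\end{pmatrix},\quad Q_T'=\begin{pmatrix}4&2\\2&4\end{pmatrix}.$$
Let $\dot a=a^2-9$ with $a_T=4$, so that $3<a_t\le4$ on $[0,T]$. Substitution in (1) gives
$$P_t=\begin{pmatrix}a_t/3&1\\1&a_t\end{pmatrix},\qquad P_t'=\begin{pmatrix}a_t&2\\2&a_t\end{pmatrix}.$$
Hence
$$F_t=-a_tI,\qquad F_t'=-a_tI+\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Both games have $\Sigma_t=\phi_tI$, where $\dot\phi=1-2a\phi$ and $\phi_0=1$. Both gains have the invertible derivative $\dot a_tI$, so both parameters belong to $\hat\Gamma_2$. The gains nevertheless differ.

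## 6 Conclusion

A covariance trajectory leaves the gain undetermined at each fixed time. Under the hypotheses of Theorem 1, the Riccati structure removes this ambiguity for generic costs. For known, fully actuated dynamics, we have also found the exact conditions on the initializations for identifiability at all parameters, and shown that at most four observation times suffice for almost every cost.

Three questions remain open here. We do not know whether the extra scalar in Theorem 5 can be dropped, or whether that theorem extends to unknown or underactuated dynamics. Finally, Theorems 1 and 5 are uniqueness results, and their proofs do not provide an efficient reconstruction algorithm.

## References

1. H. Abou-Kandil, G. Freiling, V. Ionescu and G. Jank, *Matrix Riccati Equations in Control and Systems Theory*, Birkhäuser, 2003.
2. A. Bensoussan, K. C. J. Sung, S. C. P. Yam and S. P. Yung, "Linear-quadratic mean field games," *J. Optim. Theory Appl.* 169 (2016), 496–529.
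3. Y. Cao, Y. Li, Z. Zou and X. Hu, "Inverse continuous-time linear quadratic regulator: from control cost matrix to entire cost reconstruction," arXiv:2510.04083.
4. R. Carmona and F. Delarue, *Probabilistic Theory of Mean Field Games with Applications I*, Springer, 2018.
5. V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva and G. Schiebinger, "Identifying drift, diffusion, and causal structure from temporal snapshots," arXiv:2410.22729.
6. J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.
7. M. Huang, R. P. Malhamé and P. E. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.* 6 (2006), 221–252.
8. F. Jean and S. Maslovskaya, "Inverse optimal control problem: the linear-quadratic case," *Proc. 57th IEEE CDC* (2018), 888–893.
9. G. Lambrecht and M. Laurière, "Inverse problems for costs and controls in LQG MFGs via mean field trajectories," arXiv:2606.09302.
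10. G. Lambrecht and M. Laurière, "Bayesian learning of parametric mean field games with common noise," arXiv:2610.23387.
11. J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.* 2 (2007), 229–260.
12. H. Liu, C. Mou and S. Zhang, "Inverse problems for mean field games," *Inverse Problems* 39 (2023), 085003.
13. K. Ren and M. Kamgarpour, "Inverse linear quadratic Gaussian games: constrained setting and transferability," arXiv:2609.29321.
14. E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.* 12 (2002), 553–583.
15. E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.
16. M. Yu and Y.-H. Ni, "Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics," arXiv:2608.11932.
17. P. Yu and Q. Li, "On the identifiability of autonomous stochastic differential equations from time marginals," arXiv:2612.19814.
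18. H. Zhang and A. Ringh, "Inverse linear-quadratic discrete-time finite-horizon optimal control for indistinguishable homogeneous agents: a convex optimization approach," arXiv:2109.01040.

## Appendix: Classical results

**(A1) Riccati equations** [1, Theorem 4.1.6]. If $S,Q,Q_T\in\mathbb S^n_+$, then (1) has a unique solution on $[0,T]$, and this solution is positive semidefinite.

**(A2) Chevalley's theorem** [6, Lecture 3]. A subset of $\mathbb C^d$ is constructible if it is a finite Boolean combination of algebraic sets. Coordinate projections of constructible sets are constructible. For any constructible set, either the set or its complement lies in the zero set of a nonzero polynomial.

**(A3) Hautus test and pole placement** [15]. A real pair $(A,B)$ is controllable if and only if no complex left eigenvector of $A$ annihilates $B$. In that case, every real monic polynomial of the appropriate degree is the characteristic polynomial of $A+BE$ for some real $E$.

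**(A4) Kronecker's theorem.** If $1,\vartheta_1,\dots,\vartheta_d$ are real and linearly independent over $\mathbb Q$, then the integer multiples of $(\vartheta_1,\dots,\vartheta_d)$ are dense in $\mathbb R^d/\mathbb Z^d$.
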